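# Exogenous Block MDPs Have Polynomial Smoothed Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent often sees the few variables it controls only through observations dominated by temporally correlated exogenous signals. The Exogenous Block MDP formalizes this situation, and a central question is whether it can be learned online at a polynomial cost independent of the exogenous process. Published positive results need nearly deterministic dynamics, factored observations, additional representation conditions, or resets. We show that the answer is yes for generic dynamics. After an inverse-polynomial random perturbation of the endogenous kernel that preserves its transition graph, every instance is learnable from polynomially many episodes, given only a realizable decoder class. This follows from a worst-case bound in terms of one parameter of the endogenous MDP, which is small for deterministic systems, slippery gridworlds and stochastic combination locks. Under a stronger separation condition, we also obtain $\sqrt K$ regret with an oracle-efficient algorithm against adversarial observations, and prove that its dependence on the separation is necessary. We do not settle the question for arbitrary unperturbed kernels.

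## 1 Introduction

In many reinforcement learning (RL) problems, most of the state evolves regardless of what the agent does. Maran et al. (2026) quantify the benefit of this structure: with a known controllable kernel, the leading term of the regret involves the number of exogenous states rather than the size of the whole state space. Their learner is told which variables are exogenous, and enumerates their values. A robot with a camera has neither advantage. Its position and the surrounding traffic are entangled in one image, and the traffic has too many configurations to model.

The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022a) describes this case when the exogenous part is a pure distractor. Learning in it faces a circular difficulty. A wrong representation makes the policy react to the distractor. The policy then correlates the distractor with the controllable state, which biases the data used to correct the representation. Mhammedi et al. (2024) break this circle by resetting the environment to earlier observations.

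We break it with one-step *inverse dynamics*, the posterior of a uniformly random action given two consecutive observations. This posterior depends only on the controllable states, whatever policy came before, so any function of it is free of exogenous information. We use it to certify that a candidate value function ignores the distractor. The certificate is available whenever outcomes of different value have different posteriors, and generic kernels have this property.

Our contributions are the following.

1. We define the *sensitivity* $L$ of the endogenous MDP and propose *Signature Value Iteration* (SigVI). It learns any Ex-BMDP without resets from a number of episodes polynomial in $L$ and independent of the exogenous process (Theorem 1).
2. We prove that $L$ is polynomial after a small random perturbation of any kernel. Hence Ex-BMDPs have polynomial smoothed sample complexity (Theorem 4).
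3. We propose *Signature Q-Learning* (SigQ), which needs only a regression oracle and has $\sqrt K$ regret under adversarial observations (Theorem 2). We complement it with a lower bound (Theorem 3).

Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 contains the smoothed analysis. Section 5 discusses earlier work. All proofs are in Appendix A.

## 2 Framework Formulation

An endogenous MDP $M=(p,r)$ has a countable state space $\mathcal S$, an action set of size $A\ge2$, horizon $H$, kernels $p_h(\cdot|s,a)$ and mean rewards $r_h(s,a)$. Realized rewards $R_h$ lie in $[0,1]$, and $s_1$ has an arbitrary fixed law. We write $S=|\mathcal S|$ when it is finite. Norms are Euclidean, and $\widetilde{\mathcal O}$ hides logarithmic factors other than the log-sizes of hypothesis classes.

**Value Functions and Coverability.** Let $Q^M_h,V^M_h$ be the optimal value functions of $M$, with $V^M_{H+1}=0$. A star denotes the true model, and $J^\star=\mathbb E V_1^\star(s_1)$. Set
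$$\bar d_h(s)=\sup_\pi\mathbb P^\pi(s_h=s),\qquad C=\max_{h\le H}\sum_s\bar d_h(s).$$
The *coverability* $C$ is at most $S$.

**Agent's Performance.** A policy $\pi$ is $\varepsilon$-optimal if its expected return satisfies $J(\pi)\ge J^\star-\varepsilon$, where $\varepsilon\in(0,1]$. The regret over $K$ episodes is
$$\mathrm{Reg}_K=\sum_{k=1}^K\sum_{h=1}^H\big(V^\star_h(s^k_h)-Q^\star_h(s^k_h,a^k_h)\big).$$
Its expectation is $KJ^\star$ minus the expected total reward.

### 2.1 The Ex-BMDP Framework

**Definition 1 (Ex-BMDP).** Each episode draws a fresh exogenous variable $\xi$ from a fixed law, independently of $s_1$. Conditionally on $\xi$, states and rewards follow $M^\star$. The agent observes the rewards and $x_h=g_h(s_h,\xi)$ for $h\le H+1$.

The variable $\xi$ contains the entire exogenous trajectory and all observation noise. It need not be finite, Markovian, mixing or decodable. The learner knows neither its law, nor $g$, nor $M^\star$.

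**Assumption 1.** The learner has a finite class $\Phi$ containing a decoder $\phi^\star$ with $\phi^\star_h(g_h(s,\xi))=s$ for all $h,s,\xi$.

Given $\xi$, any observation-based policy is a policy of $M^\star$, so $J^\star$ is the optimal return. Unlike in Maran et al. (2026), $\xi$ affects neither rewards nor endogenous transitions. Their lower bound, which grows with the number of exogenous states, therefore does not apply.

### 2.2 Signatures and Sensitivity

Call $(s,s')$ an *edge* at step $h$, and $s'$ a *successor* of $s$, if $p_h(s'|s,a)>0$ for some $a$.

**Definition 2 (Signature).** The signature of an edge is the probability vector $\rho^M_h(s,s')$ with entries
$$\rho^M_h(s,s')_a=\frac{p_h(s'|s,a)}{\sum_b p_h(s'|s,b)}.$$
Non-edges are assigned the uniform vector.

Suppose $a_h$ is uniform and independent of the past. Whatever policy generated the history up to $x_h$, Bayes' rule gives
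$$\mathbb P(a_h=a\mid \text{history},\xi,s_{h+1})=\rho^\star_h(s_h,s_{h+1})_a. \tag{1}$$

**Definition 3 (Sensitivity).** The sensitivity of $M$ is the least $L\in[0,\infty]$ such that, for every $h$, every $s$ and all successors $s',s''$ of $s$,
$$|V^M_{h+1}(s')-V^M_{h+1}(s'')|\le L\,\|\rho^M_h(s,s')-\rho^M_h(s,s'')\|.$$

This definition involves neither the observations nor the decoder class, and imposes no reachability condition.

**Slippery Control.** Suppose each successor of $s$ is reached with probability at least $2/3$ by some action. This includes deterministic systems and gridworlds in which a move is replaced by another with probability up to $1/3$. Let $a',a''$ be such actions for distinct successors $s',s''$. Then $\rho_{a'}-\rho_{a''}$ is at least $1/(3A)$ on $(s,s')$ and at most $-1/(3A)$ on $(s,s'')$. Hence $L\le3AH$.

**Stochastic Combination Locks.** In the benchmark of Misra et al. (2020), each of two good states has its own correct action, which leads to a random good state. All other actions lead to an absorbing bad state. The two good successors have the same signature and the same value, and the bad successor's signature is at distance at least one. Hence $L\le H$.

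In a finite MDP, $L=\infty$ exactly when two successors of different value have proportional probabilities across all actions. An example is a coin flip that matters and that no action can bias.

## 3 Algorithms

We give a *model-based* algorithm for bounded sensitivity and a *model-free* algorithm that is oracle-efficient under a stronger condition.

### 3.1 Model-based Approach: SigVI

Let $\mathcal M$ be a finite class of endogenous MDPs of sensitivity at most $L$. A hypothesis is a pair $f=(\phi,M)\in\mathcal F=\Phi\times\mathcal M$. Composing with $\phi$ gives functions $Q^f_h(x,a)$, $V^f_h(x)$ and $\rho^f_h(x,x')$ of the observations, and a greedy policy $\pi^f$.

For a wrong decoder, the Bellman backup of $V^f$ can depend arbitrarily on $\xi$, so no small class contains it. We replace $V^f$ by a function of the signature. Define
$$v^M_h(s,\rho)=\min\Big\{H-h,\ \inf_{s'\text{ successor of }s}\big[V^M_{h+1}(s')+L\|\rho-\rho^M_h(s,s')\|\big]\Big\}.$$
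This is the standard Lipschitz extension. It takes values in $[0,H-h]$, is $L$-Lipschitz in $\rho$, and by Definition 3 satisfies
$$v^M_h\big(s,\rho^M_h(s,s')\big)=V^M_{h+1}(s')\quad\text{on every edge of }M. \tag{2}$$
For a second hypothesis $f'=(\phi',M')$, with $M'=(p',r')$ and $u=\phi'_h(x)$, let
$$G^{f,f'}_h(x,a)=r'_h(u,a)+\sum_{u'}p'_h(u'|u,a)\,v^M_h\big(\phi_h(x),\rho^{M'}_h(u,u')\big).$$
When $f'$ is the truth, this is the exact backup of the surrogate, however wrong $\phi$ is.

**Algorithm Structure.** SigVI keeps datasets $\mathcal D_h$ of tuples $(x,a,R,x')$. Write $y^f=R+V^f_{h+1}(x')$, and let $\mathbf 1_a$ be the indicator vector of $a$. A hypothesis $f=(\phi,M)$ is *consistent* if, for every $h$ and every $f'\in\mathcal F$:

- **(T1)** Each pair $(\phi_h(x),\phi_{h+1}(x'))$ arising from $\mathcal D_h$ is an edge of $M$.
- **(T2)** $\sum_{\mathcal D_h}\big(\|\mathbf 1_a-\rho^f_h(x,x')\|^2-\|\mathbf 1_a-\rho^{f'}_h(x,x')\|^2\big)\le\beta$.
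- **(T3)** $\sum_{\mathcal D_h}\big((y^f-Q^f_h(x,a))^2-(y^f-G^{f,f'}_h(x,a))^2\big)\le H^2\beta$.

> **Algorithm 1: Signature Value Iteration (SigVI)**
>
> 1. Set $\beta=16\log(6H|\mathcal F|/\delta)$. Collect $K$ initial observations, and let $\widehat J(f)$ be the average of $V_1^f$ over them.
> 2. For $k=1,\dots,K$:
>    - Choose a consistent $f_k$ maximizing $\widehat J$.
>    - For each $h\le H$, start a new episode, follow $\pi^{f_k}$ for $h-1$ steps, play a uniform action, and add $(x_h,a_h,R_h,x_{h+1})$ to $\mathcal D_h$.
> 3. Return the uniform mixture of $\pi^{f_1},\dots,\pi^{f_K}$.

**Theoretical Guarantees.**

**Theorem 1.** *Suppose Assumption 1 holds and $M^\star\in\mathcal M$. For a suitable $K$, with probability at least $1-\delta$, SigVI returns an $\varepsilon$-optimal policy after*
$$\widetilde{\mathcal O}\left(\frac{H^3(H+L)^2\,CA\,\log(2|\Phi||\mathcal M|)}{\varepsilon^2}\right)$$
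*episodes.*

The endogenous state space may be infinite here. When it is finite, no model class needs to be supplied.

**Corollary 1.** *Under Assumption 1, every Ex-BMDP with $S$ endogenous states and sensitivity at most a given $L$ can be learned to accuracy $\varepsilon$, with probability at least $1-\delta$, from*
$$\widetilde{\mathcal O}\left(\frac{H^3(H+L)^2\,SA\,(\log|\Phi|+HS^2A)}{\varepsilon^2}\right)$$
*episodes.*

Both results are proved in Appendix A.2.

### 3.2 Model-free Approach: SigQ

SigVI searches over $\mathcal F$. If signatures also distinguish edges with different sources, they can serve directly as states, and the search is unnecessary.

**Assumption 2.** The state space is finite and $s_1$ is fixed. For a known $\gamma\in(0,1]$ and every $h<H$, edges at step $h$ with different targets have signatures more than $\gamma$ apart.

We now allow *adversarial observations*. Before each step, an adversary who knows the whole past assigns to every successor $s'$ an observation that $\phi^\star$ decodes as $s'$. It does not see the agent's random choices at the current step. This includes Ex-BMDPs, distractors that drift across episodes, and distractors that react to earlier actions. Equation (1) still holds, with the adversary's assignment in place of $\xi$.

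SigQ accesses $\Phi$ only through an online regression oracle. The oracle maintains a predictor $(h,x,x')\mapsto\widehat\rho$ and is updated at the steps where the action is uniform. We require that, with probability at least $1-\delta$, the sum of $\|\widehat\rho-\rho^\star\|^2$ over those steps is at most a known $\mathcal E\ge1$. Exponential weights achieves $\mathcal E=\widetilde{\mathcal O}(\log|\Phi|+HS^2A)$ (Appendix A.3).

**Algorithm Structure.** Let $\iota=\log(2HS^2AK/\delta)$ and
$$\lambda=\min\Big\{1,\frac{HS^3A}{\gamma}\sqrt{\frac{\mathcal E}{K}}\Big\},\qquad N=\Big\lceil\frac{2A}{\lambda}\Big(\frac{512\,\mathcal E}{\gamma^2}+2\iota\Big)+\iota\Big\rceil,\qquad B=7HS^4N,$$
$$\alpha_t=\frac{H+1}{H+t},\qquad b_t=2\sqrt{H^3\iota/t}+4H^2B/t.$$

Each step has a *tracker*, consisting of a list of centers and a pool, both initially empty. Given $\widehat\rho$, it returns a center within distance $\gamma/4$ if one exists. Otherwise it returns $\bot$ and adds $\widehat\rho$ to the pool. If the pool then has $N+1$ points within $\gamma/8$ of $\widehat\rho$, the tracker makes $\widehat\rho$ a center and empties the pool.

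> **Algorithm 2: Signature Q-Learning (SigQ)**
>
> Initialize all $Q_h$ to $H$. Write $V_h(z)=\max_aQ_h(z,a)$ and $V_{H+1}=0$. Each episode starts from a fixed symbol $z_1$. At step $h$:
>
> 1. With probability $\lambda$, *explore* by drawing $a_h$ uniformly. Otherwise take $a_h\in\arg\max_aQ_h(z_h,a)$.
> 2. If $h<H$, pass the prediction for $(h,x_h,x_{h+1})$ to the tracker to obtain $z_{h+1}$. If exploring, then update the oracle with label $a_h$.
> 3. Let $t$ be the number of visits to $(h,z_h,a_h)$, including this one. At this entry, set
> $$\widehat Q_h\leftarrow(1-\alpha_t)\widehat Q_h+\alpha_t\big(R_h+V_{h+1}(z_{h+1})\big),\qquad Q_h\leftarrow\min\{H,\widehat Q_h+b_t\}.$$

Apart from its oracle calls, SigQ runs in polynomial time.

**Theoretical Guarantees.**

**Theorem 2.** *Under Assumptions 1 and 2, with adversarial observations, SigQ satisfies with probability at least $1-5\delta$*
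$$\mathrm{Reg}_K\le\widetilde{\mathcal O}\big(H^3S^3A\sqrt{\mathcal EK}/\gamma\big).$$

**Lower Bound.** With adversarial observations, the dependence on $\gamma$ is unavoidable.

**Theorem 3.** *Let $H\ge5$, $0<\gamma\le1/(2H)$ and $K\le\min\{2^{H-3},1/(64H\gamma^2)\}$. For every algorithm there is an instance with adversarial observations, $S=4$, $A=2$ and $|\Phi|=2^{H-1}$, satisfying Assumptions 1 and 2, on which*
$$\mathbb E[\mathrm{Reg}_K]\ge K/8-1/2.$$

For $H=\lceil2\log_2(1/\gamma)\rceil$, small $\gamma$ and the largest allowed $K$, this matches Theorem 2 up to logarithmic factors. The proofs are in Appendices A.3 and A.4.

## 4 Smoothed Analysis

Following Spielman and Teng (2004), we let an adversary choose the kernel and then perturb it slightly. Fix $\sigma\in(0,1]$. For each $h,s,a$ and each successor $s'$ of $s$, draw $U_{h,s,a,s'}$ independently and uniformly from $[1,2]$. Set
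$$\widetilde p_h(s'|s,a)=(1-\sigma)\,p_h(s'|s,a)+\sigma\,\frac{U_{h,s,a,s'}}{\sum_{s''}U_{h,s,a,s''}}.$$

Any action may now produce any successor of $s$, but no edge is added. Exploration therefore remains hard: the bad state of a combination lock is still absorbing. The return of any policy changes by at most $\sigma H^2$.

**Theorem 4.** *Let $p$ be any kernel on $S$ states, and let $\gamma=\delta\sigma^2/(32HS^6A)$. With probability at least $1-\delta$ over $\widetilde p$, the following hold simultaneously for all rewards, exogenous processes, observation maps and realizable decoder classes.*

1. *The sensitivity is at most $H/\gamma$. Hence an $\varepsilon$-optimal policy is learned with probability at least $1-\delta$, without resets, from*
$$\mathrm{poly}\big(S,A,H,\log|\Phi|,1/\sigma,1/\delta\big)\cdot\widetilde{\mathcal O}(\varepsilon^{-2})$$
*episodes.*
2. *Suppose also that $s_1$ is fixed and that, at each step, all states with a single successor share that successor. Then Assumption 2 holds with this $\gamma$, so Theorem 2 applies.*

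The exogenous process and the decoder class may be chosen after the perturbation is drawn. The proof is in Appendix A.5.

## 5 Related Works

When the exogenous variables are identified in advance and their effect on the system is known, learning reduces to estimating their dynamics. Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) exploit this structure. Their exogenous variables may affect rewards and transitions, so their settings and ours are incomparable.

Efroni et al. (2022a) introduced Ex-BMDPs and treated nearly deterministic dynamics through multi-step inverse models. Levine et al. (2025) handle deterministic dynamics from a single trajectory. Efroni et al. (2022b) allow stochastic dynamics when observations factor into coordinates. Xie et al. (2023) assume Bellman completeness, and Mhammedi et al. (2024) solve the general case with resets. SigVI uses the optimistic squared-loss template of Jin et al. (2021) and the coverability argument of Xie et al. (2023). Its new ingredient is the signature surrogate, which replaces the completeness assumption.

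The use of inverse models to discard distractors is well established (Pathak et al., 2017; Lamb et al., 2023), and Equation (1) is the observation behind it. Misra et al. (2020) show that one-step inverse models can merge states that must be kept apart. This does not affect SigVI, which uses them only to test hypotheses. Hutter and Hansen (2022) study when inverse models determine forward models.

The closest precedent for Assumption 2 is Du et al. (2019), who cluster separated backward probabilities in Block MDPs. Their regression target contains the previously decoded state, whereas ours contains only the action. Amortila et al. (2024) give a reduction to latent RL when true states are revealed in hindsight. Our Q-learning analysis follows Jin et al. (2018), with bonuses enlarged for corruption in the spirit of Lykouris et al. (2021).

## 6 Discussion and Conclusions

Hidden exogenous dynamics can be ignored at polynomial cost for every Ex-BMDP of polynomial sensitivity, and a small random perturbation places any instance in this class. Neither determinism nor resets are needed. Any superpolynomial lower bound must therefore use random outcomes that differ in value and have almost exactly proportional probabilities across actions.

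**Limitations and Future Work.** We have not proved a polynomial bound for all unperturbed Ex-BMDPs. Theorem 3 does not exclude one, because its distractor reacts to earlier actions. Theorem 4 uses perturbations that preserve the state graph, and does not cover perturbations confined to the support of each individual action. Finally, SigVI is only statistically efficient, and the polynomial exponents are not optimized.

## A Proofs

### A.1 Results of General Interest

Let $\mathbb E_i$ denote expectation given the information preceding the $i$-th term.

**Lemma 1.** *Each inequality below holds for all $n$ simultaneously, with probability at least $1-e^{-\iota}$.*

*(a) If $w_i$ is predictable, $\mathbb E_i\zeta_i=0$ and $\|\zeta_i\|\le c$, then*
$$2\sum_{i\le n}\langle w_i,\zeta_i\rangle\le\tfrac14\sum_{i\le n}\|w_i\|^2+8c^2\iota.$$

*(b) If $Z_i\in[0,c]$, then $\sum_{i\le n}\mathbb E_iZ_i\le2\sum_{i\le n}Z_i+2c\iota$.*

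*(c) If $Z_i\in[0,1]$, then $\sum_{i\le n}Z_i\le2\sum_{i\le n}\mathbb E_iZ_i+\iota$.*

*Proof.* Apply Ville's inequality to an exponential supermartingale. For (a), use $\mathbb E_ie^{\theta\langle w_i,\zeta_i\rangle}\le e^{\theta^2c^2\|w_i\|^2/2}$ with $\theta=1/(4c^2)$. For (b) and (c), use $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$ for $Z\in[0,1]$. ∎

The next lemma is the potential argument of Xie et al. (2023).

**Lemma 2.** *Let $\mu$ have total mass at most $C$. Let $d_k$ and $u_k$ be functions with values in $[0,1]$ and $[0,c]$, respectively, and put $D_k=\sum_{i<k}d_i$. If $\int D_ku_k^2\,d\mu\le\Gamma$ for all $k\le K$, then*
$$\sum_{k\le K}\int d_ku_k\,d\mu\le2cC+\sqrt{2CK\Gamma\log K}.$$

*Proof.* Pointwise, $\sum_kd_k\mathbf 1\{D_k<1\}\le2$, which accounts for the first term. When $D_k\ge1$, we have $d_k^2/D_k\le d_k/D_k\le2\log(D_{k+1}/D_k)$. These terms sum to at most $2\log K$. Cauchy–Schwarz applied to $(d_k/\sqrt{D_k})(\sqrt{D_k}\,u_k)$ gives the second term. ∎

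**Lemma 3 (Jin et al., 2018, Lemma 4.1).** *Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$,*
$$\sum_{i=1}^t\alpha_t^i=1,\qquad \max_{i\le t}\alpha_t^i\le\frac{2H}t,\qquad\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t.$$
*Moreover, $\sum_{t\ge i}\alpha_t^i=1+1/H$ for every $i\ge1$.*

### A.2 Sample Complexity of SigVI

*Proof of Theorem 1.* Let $\iota=\log(6H|\mathcal F|/\delta)$, so that $\beta=16\iota$, and let $f^\star=(\phi^\star,M^\star)$. We apply Lemma 1 four times for each $(h,f)$, and the two-sided Hoeffding inequality once for each $f$. All these events hold together with probability at least $1-\delta$. In Steps 1–3, we fix $h$, and sums run over $\mathcal D_h$ at an arbitrary iteration.

**Step 1: consistent hypotheses have accurate signatures.** Put $\zeta=\mathbf 1_a-\rho^\star_h(x,x')$ and $w=\rho^f_h(x,x')-\rho^\star_h(x,x')$. By (1), $\zeta$ has mean zero given the earlier episodes and $(x,x')$. Also $\|\zeta\|^2\le2$. By Lemma 1(a), the loss of $f$ minus the loss of $f^\star$ is
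$$\sum\big(\|w\|^2-2\langle w,\zeta\rangle\big)\ge\tfrac34\sum\|w\|^2-16\iota.$$
Thus $f^\star$ passes (T2), and every $f$ passing (T2) has $\sum\|w\|^2\le43\iota$.

For $f=(\phi,M)$, define the surrogate error
$$b^f_h(x,x')=V^f_{h+1}(x')-v^M_h\big(\phi_h(x),\rho^\star_h(x,x')\big).$$
If $f$ passes (T1), then (2) gives $|b^f_h|\le L\|w\|$ on every sample. Every consistent $f$ therefore satisfies
$$\sum(b^f_h)^2\le43L^2\iota. \tag{3}$$

**Step 2: the truth is consistent.** It passes (T1) almost surely. The residual $y^{f^\star}-Q^\star_h$ has mean zero given the earlier episodes and $(x,a)$, and is bounded by $H$. Apply Lemma 1(a) with $w=G^{f^\star,f'}_h-Q^\star_h$. The left side of (T3) is then at most $8H^2\iota$, for every $f'$.

**Step 3: consistent hypotheses have small Bellman error.** Let
$$e^f_h=Q^f_h-G^{f,f^\star}_h,\qquad \zeta'=R+v^M_h\big(\phi_h(x),\rho^\star_h(x,x')\big)-G^{f,f^\star}_h(x,a).$$
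The true signature depends on $x'$ only through the true next state, whose conditional law is $p^\star_h(\cdot|s_h,a)$. Hence $\zeta'$ has mean zero given the history, $\xi$ and $a$, under any policy. Also $|\zeta'|\le H$.

Since $y^f-G^{f,f^\star}_h=\zeta'+b^f_h$, test (T3) with $f'=f^\star$ reads
$$\sum\big((e^f_h)^2-2e^f_h\zeta'-2e^f_hb^f_h\big)\le16H^2\iota.$$
Use Lemma 1(a), the inequality $2|eb|\le e^2/4+4b^2$, and (3). This gives
$$\tfrac12\sum(e^f_h)^2\le24H^2\iota+172L^2\iota.$$
Set $\Delta^f_h=e^f_h-b^f_h$, so that $|\Delta^f_h|\le2H$ and $\sum(\Delta^f_h)^2\le96H^2\iota+774L^2\iota$. By Lemma 1(b), every $f$ consistent at iteration $k$ satisfies
$$\sum_{i<k}\mathbb E_i\big[(\Delta^f_h)^2\big]\le\Gamma:=1600(H+L)^2\iota, \tag{4}$$
where $\mathbb E_i$ follows $\pi^{f_i}$ up to step $h$ and then takes a uniform action.

**Step 4: optimism.** Hoeffding's inequality gives $|\widehat J(f)-\mathbb EV_1^f(x_1)|\le H\sqrt{\iota/(2K)}$ for all $f$. As $f^\star$ is consistent,
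$$J^\star\le\mathbb EV_1^{f_k}(x_1)+H\sqrt{2\iota/K}.$$
For any $f$, telescoping along its greedy policy and using $\mathbb E\zeta'=0$ yields
$$\mathbb EV_1^f(x_1)-J(\pi^f)=\sum_h\mathbb E^{\pi^f}\big[Q^f_h-y^f\big]=\sum_h\mathbb E^{\pi^f}\big[\Delta^f_h\big]. \tag{5}$$

**Step 5: change of measure.** Fix $h$, and let $\mu$ be the product of the law of $\xi$ and $\bar d_h$. Its mass is at most $C$. Conditionally on $\xi$, the policy $\pi^{f_k}$ is a policy of $M^\star$. So the law of $(\xi,s_h)$ under it has a density $d_k\le1$ with respect to $\mu$.

Let $u_k(\xi,s)$ be the mean of $|\Delta^{f_k}_h|$ when the action of $\pi^{f_k}$ is played at $(\xi,s)$. A uniform action equals that action with probability $1/A$. Jensen's inequality and (4) thus give $\int D_ku_k^2\,d\mu\le A\Gamma$. Combining Lemma 2 with Step 4,
$$\frac1K\sum_k\big(J^\star-J(\pi^{f_k})\big)\le H\sqrt{\frac{2\iota}K}+\frac{4H^2C}K+H\sqrt{\frac{2CA\Gamma\log K}K}.$$
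This is at most $\varepsilon$ for $K=\widetilde{\mathcal O}(H^2(H+L)^2CA\iota/\varepsilon^2)$. The algorithm uses $(H+1)K$ episodes. ∎

*Proof of Corollary 1.* Replace each observed reward by a Bernoulli draw with that mean. Partition the entries of $(p,r)$ into a grid of side $\eta$. From each cell containing a model of sensitivity at most $L$, select one such model. The resulting class satisfies $\log|\mathcal M|\le2HS^2A\log(1+1/\eta)$.

Let $M'$ be the model selected from the cell of $M^\star$. Consider the Ex-BMDP with endogenous model $M'$ and the original initial law, exogenous law and observation map. Theorem 1 applies to it with $C\le S$.

A step in the two environments can be coupled except with probability $(S+1)\eta$. The two runs of SigVI therefore differ with probability at most $(H+1)KH(S+1)\eta$, and every policy's return differs by at most $H^2(S+1)\eta$. Since $K$ depends only logarithmically on $1/\eta$, an inverse-polynomial $\eta$ makes these quantities at most $\delta$ and $\varepsilon$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

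### A.3 Regret Bound for SigQ

**An oracle.** The loss $\|\mathbf 1_a-\rho\|^2$ is $1/4$-exp-concave on the simplex. The exponentially weighted average of $n$ predictors therefore has cumulative loss within $4\log n$ of the best one (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Take as predictors all decoders combined with all tables of signatures from a $1/(HK)$-net of the simplex. One of them has cumulative loss within $3$ of that of $\rho^\star$. As in Step 1 above,
$$\tfrac34\sum\|\widehat\rho-\rho^\star\|^2\le4\log n+3+16\log(1/\delta),$$
and $\log n=\widetilde{\mathcal O}(\log|\Phi|+HS^2A)$.

*Proof of Theorem 2.* We use five events, each failing with probability at most $\delta$: the oracle guarantee, three applications of Lemma 1, and one union of Azuma bounds.

**Step 1: few predictions are inaccurate.** Call a prediction *inaccurate* if $\|\widehat\rho-\rho^\star\|>\gamma/16$. At most $256\mathcal E/\gamma^2$ exploratory steps are inaccurate.

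Condition on the past and on the adversary's assignment at the $j$-th step. Let $m_j$ be the probability of an inaccurate prediction under a uniform action. The step is exploratory and inaccurate with probability $\lambda m_j$. Under any fixed action, it is inaccurate with probability at most $Am_j$. Lemma 1(b) gives $\lambda\sum_jm_j\le512\mathcal E/\gamma^2+2\iota$. By Lemma 1(c), at most $N$ predictions are inaccurate in total.

**Step 2: the trackers recover the state.** Fix a tracker. When it creates a center $z$, one of the $N+1$ supporting points is an accurate prediction for some edge. The signature of this edge is within $3\gamma/16$ of $z$. Attach the edge to $z$, and let $s(z)$ be its target.

No earlier center is within $3\gamma/16$ of this signature. Otherwise the supporting point, which arrived after all earlier centers were created, would not have entered the pool. Different centers thus have different attached edges, and there are at most $S^2$ centers.

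If an accurate prediction is assigned to $z$, its edge and the attached edge have signatures within
$$\gamma/16+\gamma/4+3\gamma/16<\gamma.$$
By Assumption 2, the true state is $s(z)$.

Accurate predictions for one edge lie within $\gamma/8$ of each other. A pool therefore receives at most $(S^2+1)N+1$ points before it is emptied. There are at most $S^2+1$ pools, so the tracker returns $\bot$ at most $6S^4N$ times.

Call an episode *good* if it has no inaccurate prediction and no $\bot$. At most $B$ episodes are not good. In a good episode, $s(z_h)=s_h$ for all $h$, where $s(z_1)=s_1$.

**Step 3: optimism.** A superscript $k$ denotes values at the start of episode $k$. Put $\Delta^k_h=V^k_h(z^k_h)-V^\star_h(s^k_h)$, with $\Delta^k_{H+1}=0$. Fix $z\ne\bot$ and $a$, and suppose $(h,z,a)$ was visited in episodes $k_1<\dots<k_t$, with $t\ge1$. Then
$$\widehat Q_h(z,a)-Q^\star_h(s(z),a)=\sum_i\alpha_t^i\Big[\zeta_i+\Delta^{k_i}_{h+1}+Q^\star_h(s^{k_i}_h,a)-Q^\star_h(s(z),a)\Big],$$
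where $\zeta_i=R^{k_i}_h+V^\star_{h+1}(s^{k_i}_{h+1})-Q^\star_h(s^{k_i}_h,a)$.

The $\zeta_i$ are martingale differences bounded by $H$. Apply Azuma's inequality with Lemma 3, and take a union bound over $h,a,t$ and the first $S^2$ centers. This gives $|\sum_i\alpha_t^i\zeta_i|\le2\sqrt{H^3\iota/t}$. Episodes that are not good have total weight at most $2HB/t$, and their remaining terms are bounded by $2H$. Hence
$$\Big|\widehat Q_h(z,a)-Q^\star_h(s(z),a)-\sum_{i:\,k_i\text{ good}}\alpha_t^i\Delta^{k_i}_{h+1}\Big|\le b_t. \tag{6}$$
Backward induction on $h$ now gives $Q^k_h(z,a)\ge Q^\star_h(s(z),a)$, and so $\Delta^k_h\ge0$ for every good $k$.

**Step 4: summation.** Let $\mathrm{gap}^k_h$ be the $(k,h)$ term of the regret. Consider a non-exploratory step of a good episode, with $t$ earlier visits to its entry. By (6),
$$\Delta^k_h+\mathrm{gap}^k_h=Q^k_h(z^k_h,a^k_h)-Q^\star_h(s^k_h,a^k_h)\le2b_t+\sum_{i:\,k_i\text{ good}}\alpha_t^i\Delta^{k_i}_{h+1}$$
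if $t\ge1$, and the left side is at most $H$ if $t=0$. At every other step, $|\Delta^k_h|$ and $\mathrm{gap}^k_h$ are each at most $H$.

Let $Y_h=\sum_{k\text{ good}}\Delta^k_h\ge0$, and let $X_h$ count the explorations at step $h$. Summing over episodes and using Lemma 3,
$$Y_h+\sum_k\mathrm{gap}^k_h\le(1+1/H)\,Y_{h+1}+W_h,$$
where
$$W_h=2H(B+X_h)+HS^2A+8\sqrt{H^3S^2AK\iota}+8H^2S^2AB(1+\log K).$$
Multiplying by $(1+1/H)^{h-1}$ and summing over $h$ gives $\mathrm{Reg}_K\le e\sum_hW_h$. Lemma 1(c) gives $\sum_hX_h\le2\lambda HK+\iota$. Therefore
$$\mathrm{Reg}_K\le\widetilde{\mathcal O}\Big(\lambda H^2K+\sqrt{H^5S^2AK}+\frac{H^4S^6A^2\mathcal E}{\lambda\gamma^2}\Big).$$
If $\lambda<1$, substituting its value proves the theorem. If $\lambda=1$, the claimed bound is at least the trivial bound $H^2K$. ∎

### A.4 Proof of the Lower Bound

*Proof of Theorem 3.* Let $m=H-1$ and $\theta\in\{0,1\}^m$. A state is a pair $(b,c)\in\{0,1\}^2$, recording the last executed move and whether the agent is on track. The initial state is $(0,1)$.

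At step $h\le m$, the executed move $b'$ is the chosen action, flipped with probability $q_c$, where $q_0=1/m$ and $q_1=1/m-\gamma$. The next state is $(b',c\cdot\mathbf 1\{b'=\theta_h\})$. The only reward is $c$, at step $H$. Thus $J^\star\ge(1-1/m)^m\ge1/4$.

The observation is the string of executed moves. This is a valid adversarial observation, since it is determined by the previous observation and the next state. For each $\theta$, one decoder recovers the state from the string, and these decoders form $\Phi$.

An edge with source flag $c$ and move $b'$ has signature weight $1-q_c$ on the action $b'$. Edges with different targets differ in their move or in their source flag. Their signatures are then at distance at least $\sqrt2(1-2/m)$ or $\sqrt2\gamma$, respectively. So Assumption 2 holds.

Let $\mathbb P_\theta$ be the law of the run on instance $\theta$ when the algorithm is shown only zero rewards. It agrees with the actual run until the string $\theta$ first appears. Let $\mathbb P_0$ be the corresponding law when every flip probability is $1/m$. We have
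$$\mathrm{kl}(q_0,q_1)\le\frac{\gamma^2}{q_1(1-q_1)}\le4m\gamma^2.$$
Under $\mathbb P_0$, for a uniform $\theta$, the expected number of on-track steps is at most $K\sum_h2^{1-h}\le2K$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $8mK\gamma^2$. By the inequalities of Pinsker and Jensen, the average probability that $\theta$ ever appears is at most
$$K2^{-m}+\sqrt{4mK\gamma^2}\le\tfrac12.$$

Fix a $\theta$ for which this probability is at most $1/2$. The first reward contributes at most $1/2$ in expectation. Every later episode has conditional expected reward at most $J^\star$. The expected total reward is thus at most $1/2+KJ^\star/2$, and the expected regret is at least $K/8-1/2$. ∎

### A.5 Proof of the Smoothed Bound

*Proof of Theorem 4.* Fix a step and two distinct edges $e=(s,s')$ and $e'$, where $s$ has $n\ge2$ successors. Fix an action $a$. Condition on all perturbation variables except $U=U_{h,s,a,s'}$, and put
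$$W=\sum_{s''\ne s'}U_{h,s,a,s''},\qquad y=\widetilde p_h(s'|s,a),\qquad z=\sum_{b\ne a}\widetilde p_h(s'|s,b).$$
Then $W$ and $z$ do not depend on $U$, and $\rho(e)_a=y/(y+z)$. Since $z\ge(A-1)\sigma/(2S)$ and $y+z\le A$,
$$\frac{dy}{dU}=\frac{\sigma W}{(U+W)^2}\ge\frac{\sigma(n-1)}{4n^2}\ge\frac\sigma{8S},\qquad\frac{d\rho(e)_a}{dy}=\frac z{(y+z)^2}\ge\frac\sigma{4SA}.$$

The entry $\rho(e')_a$ is nonincreasing in $U$ if $e'$ has source $s$, and constant otherwise. Hence $\rho(e)_a-\rho(e')_a$ increases at rate at least $\sigma^2/(32S^2A)$. As $U$ has density one,
$$\mathbb P\big(\|\rho(e)-\rho(e')\|\le\gamma\big)\le64S^2A\gamma/\sigma^2.$$
There are at most $HS^4/2$ unordered pairs of edges. With probability at least $1-\delta$, all pairs of the above kind therefore have signatures more than $\gamma$ apart. This event depends only on $\widetilde p$.

Any two distinct edges with a common source form such a pair. Values lie in $[0,H]$, so the sensitivity is at most $H/\gamma$ for every reward function. Corollary 1 then proves part 1.

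Under the condition in part 2, of any two edges with different targets, at least one has a source with two or more successors. They also form such a pair, so Assumption 2 holds. ∎
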